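\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\sM}{\mathsf{sENSR}}
\newcommand{\sW}{\mathsf{wENSR}}
\newcommand{\sBer}{\mathsf{Bernoulli}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Privacy-Aware MMSE Estimation of a Bit:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the question of how well a non-degenerate binary random
variable $Y$ can be estimated from the output of a channel $P_{Z|Y}$
that must keep a correlated variable $X$ hard to estimate, with both
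tasks scored by the minimum mean-squared error (MMSE). For
binary-input symmetric-output $P_{X|Y}$, Asoodeh, Alajaji and Linder
gave a formula for the best tradeoff when $X$ alone is protected, and
bounds when all functions of $X$ are protected. We derive their
theorem, with its formula truncated at zero as it must be, in a few
lines from the fact that every function of a bit is affine. The
argument uses no symmetry. It determines both tradeoffs exactly for
binary $Y$ and any real $X$ of finite positive variance.
\end{abstract}

\section{Introduction and Preliminaries}

Suppose Alice holds a bit $Y$, and Bob rewards her according to how
well he can estimate it. The bit is correlated with a quantity $X$
that she would like to hide from him. For example, $Y$ might record
whether she bought a certain drug, and $X$ her blood pressure. She
therefore passes $Y$ through a channel $P_{Z|Y}$, called a
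\emph{privacy filter}, and shows Bob only the output $Z$. The filter
has no access to $X$, so $X\to Y\to Z$ is a Markov chain.

Information-theoretic versions of this problem go back to Yamamoto
\cite{Yamamoto}. Asoodeh, Alajaji and Linder \cite{AAL} formulated it
through the minimum mean-squared error,
\[
\mmse(U|V):=\E\big[(U-\E[U|V])^2\big]=\E[\var(U|V)].
\]
They minimize the estimation noise to signal ratio (ENSR)
$\mmse(Y|Z)/\var(Y)$ over the filters that remove at most a fraction
$\eps$ of the variance of $X$ (weak privacy), or of every function of
$X$ (strong privacy). The two optimal values are denoted by
$\sW_\eps(X;Y)$ and $\sM_\eps(X;Y)$. Their main result
\cite[Theorem~2]{AAL} evaluates the first and bounds the second when
$P_{X|Y}$ is a binary-input symmetric-output (BISO) channel.

The original proof is the only one we know of. It expands
$\var(X|Z=z)$ over symmetric pairs of output symbols and inverts the
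map $p\mapsto p(1-p)$ to relate $\mmse(X|Z)$ to $\mmse(Y|Z)$. Two
more variance calculations identify the constant term. The upper bound
on $\sM_\eps$ is obtained separately, by recasting strong privacy in
terms of maximal correlation and proving that the tradeoff is convex.
The later paper \cite{ADAL} turns to guessing probability for discrete
variables and studies the ENSR for Gaussian perturbations.

The closest subsequent result is due to Wang et al.\
\cite[Theorem~2]{Wang}, who bound a tradeoff between
$\chi^2$-informations on finite alphabets by means of principal
inertia components and concavity. Their bounds meet when $Y$ is
binary. In that case the $\chi^2$-informations involved are squared
maximal correlations, so the exact value of $\sM_\eps$ on finite
alphabets is implicit in their work. Their theorem does not cover weak
privacy.

In this paper, we show that for binary $Y$ each privacy condition is
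\emph{equivalent} to a lower bound on the ENSR itself, so that nothing
is left to optimize. The reason is that $\E[f(X)|Y]$ is affine in $Y$.
This device is classical. It is why correlations multiply along a
Markov chain of bits; see \cite[Lemma~S3.16]{Simecek} for that
argument, and \cite[Eq.~(6)]{AbbeBoix} for a $\chi^2$ version for
binary symmetric channels. The erasure filter that we use is taken
from \cite[Remark~2]{AAL}. Our contribution is the observation that
these two ingredients prove all of \cite[Theorem~2]{AAL} at once. They
also remove the symmetry assumption and show that the upper bound is
an equality. The weak formula in \cite{AAL} is stated on a range of
$\eps$ where it can become negative, and it has to be replaced by zero
there (Remark~\ref{rem:range}).

Section~II gives the definitions and the one identity that we need.
Section~III deduces both tradeoffs for binary $Y$ and specializes them
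to BISO channels. The proofs use only elementary properties of
conditional expectation, and none of the cited results.

\section{Estimation Privacy Guarantees for Binary $Y$}

Call a real random variable \emph{non-degenerate} if its variance is
finite and positive. Throughout, $X$ is non-degenerate,
$Y\sim\sBer(p)$ with $0<p<1$, and $X\to Y\to Z$ is a Markov chain. The
alphabets of $X$ and $Z$ need not be finite, and all functions are
measurable. For non-degenerate $U$, the squared \emph{correlation
ratio} \cite{Renyi} is
\begin{equation}\label{eq:eta}
\eta_V^2(U):=\frac{\var(\E[U|V])}{\var(U)}
=1-\frac{\mmse(U|V)}{\var(U)}\in[0,1],
\end{equation}
where the second equality is the law of total variance.

\begin{definition}[\cite{AAL}]\label{def:privacy}
Let $\eps\ge0$. A filter $P_{Z|Y}$ provides \emph{$\eps$-strong
estimation privacy} if
\begin{equation}\label{eq:privacy}
\mmse(f(X)|Z)\ge(1-\eps)\var(f(X))
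\end{equation}
whenever $f(X)$ is non-degenerate. It provides \emph{$\eps$-weak
estimation privacy} if \eqref{eq:privacy} holds for $f(x)=x$. The
infima of $\mmse(Y|Z)/\var(Y)$ over these two classes of filters are
$\sM_\eps(X;Y)$ and $\sW_\eps(X;Y)$, respectively.
\end{definition}

By \eqref{eq:eta}, condition \eqref{eq:privacy} says that
$\eta_Z^2(f(X))\le\eps$.

\begin{definition}[\cite{Renyi}]\label{def:maxcorr}
With $\rho$ denoting the ordinary correlation coefficient, the
\emph{maximal correlation} $\rho_m(X;Y)$ is given by
\[
\rho_m^2(X;Y):=\sup_{f,g}\rho^2(f(X);g(Y)),
\]
where $f(X)$ and $g(Y)$ are required to be non-degenerate.
\end{definition}

Every non-constant function on $\{0,1\}$ is affine with non-zero
slope, and such maps leave $\rho^2$ unchanged. Hence
\begin{equation}\label{eq:rhom}
\rho_m^2(X;Y)=\sup_f\rho^2(f(X);Y).
\end{equation}
The next lemma shows that what Bob learns about $f(X)$ is a fixed
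multiple of what he learns about $Y$.

\begin{lemma}\label{lem:product}
For binary $Y$, every filter $P_{Z|Y}$ and every non-degenerate
$U=f(X)$ satisfy
\[
\eta_Z^2(U)=\rho^2(U;Y)\,\eta_Z^2(Y).
\]
\end{lemma}

\begin{proof}
As $Y$ is binary, $\E[U|Y]=a+bY$ for some constants $a$ and $b$. Then
$\cov(U,Y)=b\,\var(Y)$, and so
\begin{equation}\label{eq:slope}
\rho^2(U;Y)=\frac{b^2\,\var(Y)}{\var(U)}.
\end{equation}
The Markov property gives $\E[U|Y,Z]=a+bY$. Conditioning on $Z$ yields
\[
\E[U|Z]=a+b\,\E[Y|Z].
\]
Thus $\var(\E[U|Z])=b^2\,\var(Y)\,\eta_Z^2(Y)$. Divide by $\var(U)$
and use \eqref{eq:slope}.
\end{proof}

\section{Evaluation of $\sM_\eps(X;Y)$ and $\sW_\eps(X;Y)$ for Binary $Y$}

We write $t^+:=\max\{t,0\}$, and we read $(1-\eps/c)^+$ as $0$ when
$c=0$.

\begin{theorem}\label{thm:binary}
Let $Y\sim\sBer(p)$ with $0<p<1$, and let $X$ be non-degenerate. Then
for every $\eps\ge0$,
\begin{align*}
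\sW_\eps(X;Y)&=\Big(1-\frac{\eps}{\rho^2(X;Y)}\Big)^+,\\
\sM_\eps(X;Y)&=\Big(1-\frac{\eps}{\rho_m^2(X;Y)}\Big)^+.
\end{align*}
Each value is attained by the erasure channel having that value as its
erasure probability.
\end{theorem}

\begin{proof}
Put $c=\rho^2(X;Y)$ in the weak case and $c=\rho_m^2(X;Y)$ in the
strong case. Let $d=1-\eta_Z^2(Y)\in[0,1]$ be the ENSR of a filter. By
Lemma~\ref{lem:product} and \eqref{eq:rhom}, the filter is private if
and only if $c(1-d)\le\eps$, that is, if and only if
\begin{equation}\label{eq:equiv}
d\ge(1-\eps/c)^+.
\end{equation}
It remains to see that every $d\in[0,1]$ occurs. Let $Z$ be an erasure
symbol with probability $d$, independently of $(X,Y)$, and let $Z=Y$
otherwise. Then $\var(Y|Z)$ is $\var(Y)$ on an erasure and $0$
otherwise, so the ENSR is $d$.
\end{proof}

\subsection{BISO Channels $P_{X|Y}$}

The channel $P_{X|Y}$ is BISO if $X$ takes values in
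$\{0,\pm1,\dots,\pm k\}$ and $P_{X|Y}(x|1)=P_{X|Y}(-x|0)$ for all $x$.
We now obtain \cite[Theorem~2]{AAL}, with its upper bound sharpened to
an equality. Symmetry enters only in computing the slope $b$.

\begin{theorem}\label{thm:biso}
Let $Y\sim\sBer(p)$ with $0<p<1$, let $P_{X|Y}$ be BISO with
$m:=\E[X|Y=1]\ne0$, and let $0\le\eps\le\rho_m^2(X;Y)$. Then
\begin{equation}\label{eq:bisoweak}
\sW_\eps(X;Y)=\Big(1-\frac{\eps\,\var(X)}{4m^2\,\var(Y)}\Big)^+
\end{equation}
and
\begin{equation}\label{eq:bisostrong}
\begin{split}
1-\frac{\eps\,\var(X)}{4m^2\,\var(Y)}&\le\sM_\eps(X;Y)\\
&=1-\frac{\eps}{\rho_m^2(X;Y)}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
By symmetry $\E[X|Y=0]=-m$, so \eqref{eq:slope} holds for $U=X$ with
$b=2m$. Therefore
\[
0<\frac{4m^2\,\var(Y)}{\var(X)}=\rho^2(X;Y)\le\rho_m^2(X;Y),
\]
and both claims follow from Theorem~\ref{thm:binary}.
\end{proof}

This completes the proof of the main result. The rest of the section
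compares it with \cite{AAL} and gives examples.

\begin{remark}\label{rem:range}
In \cite{AAL}, formula \eqref{eq:bisoweak} appears without the
positive part. The two versions agree for $\eps\le\rho^2(X;Y)$.
Lemma~\ref{lem:product} with $Z=Y$ gives $\rho^2(X;Y)=\eta_Y^2(X)$, so
this is exactly the range to which \cite[Section~II]{AAL} reduces the
weak problem. For larger $\eps$ the untruncated expression is negative
and cannot be an ENSR. Example~\ref{ex:bec} shows that this can happen
with $\eps\le\rho_m^2(X;Y)$. The assumptions $0<p<1$ and $m\ne0$ say
only that the denominator in \eqref{eq:bisoweak} is non-zero. If
$m=0$, Theorem~\ref{thm:binary} still gives both values, the weak one
being $0$.
\end{remark}

\begin{remark}
The appendix of \cite{AAL} arrives by direct expansion at the relation
\[
\mmse(X|Z)=\var(X|Y=1)+4m^2\,\mmse(Y|Z).
\]
This is the case of Lemma~\ref{lem:product} in which $U=X$ and the
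channel is BISO. The expansion relies on symmetry, which is generally
lost when $X$ is replaced by $f(X)$. Lemma~\ref{lem:product} holds for
all $f$, and this is why strong privacy needs no separate argument
here.
\end{remark}

Theorem~\ref{thm:binary} also tells us when protecting all functions
of $X$ costs no more than protecting $X$.

\begin{corollary}\label{cor:equal}
In the setting of Theorem~\ref{thm:binary}, let
$0<\eps<\rho_m^2(X;Y)$. Then $\sM_\eps(X;Y)=\sW_\eps(X;Y)$ if and only
if $\E[Y|X]$ is almost surely an affine function of $X$.
\end{corollary}

\begin{proof}
We have $\cov(f(X),Y)=\cov(f(X),\E[Y|X])$. The Cauchy--Schwarz
inequality thus gives $\rho^2(f(X);Y)\le\eta_X^2(Y)$, with equality
exactly when $\E[Y|X]$ is almost surely affine in $f(X)$. Equality
holds for $f(X)=\E[Y|X]$ if this variable is non-degenerate, and for
every admissible $f$ otherwise. So \eqref{eq:rhom} yields the
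well-known formula
\begin{equation}\label{eq:rhoeta}
\rho_m^2(X;Y)=\eta_X^2(Y).
\end{equation}
For $0<\eps<\rho_m^2(X;Y)$, the values in Theorem~\ref{thm:binary}
agree if and only if $\rho^2(X;Y)=\rho_m^2(X;Y)$. This is the equality
case for $f(x)=x$.
\end{proof}

We end with the two channels treated in \cite[Lemmas~2 and~3]{AAL},
where the exact value of $\sM_\eps$ is stated for $p=\frac12$.

\begin{example}
Let $P_{X|Y}$ be the binary symmetric channel with outputs $\pm1$ and
crossover probability $\alpha<\frac12$. Then $m=1-2\alpha$. Since $X$
is binary too, \eqref{eq:rhom} gives $\rho_m^2(X;Y)=\rho^2(X;Y)$.
Hence, for all $0<p<1$ and $\eps\ge0$, both $\sM_\eps(X;Y)$ and
$\sW_\eps(X;Y)$ equal
\[
\Big(1-\frac{\eps\,\var(X)}{4(1-2\alpha)^2\,\var(Y)}\Big)^+.
\]
\end{example}

\begin{example}\label{ex:bec}
Let $P_{X|Y}$ be the binary erasure channel that outputs $0$ with
probability $\delta<1$ and $2Y-1$ otherwise. As in the proof of
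Theorem~\ref{thm:binary}, $\mmse(Y|X)=\delta\,\var(Y)$, so
\eqref{eq:rhoeta} gives $\rho_m^2(X;Y)=1-\delta$. Hence, for all
$0<p<1$ and $\eps\ge0$,
\[
\sM_\eps(X;Y)=\Big(1-\frac{\eps}{1-\delta}\Big)^+.
\]
Now take $\delta=\frac12$ and $p=\frac14$. Then $m=\frac12$,
$\var(Y)=\frac3{16}$ and $\var(X)=\frac7{16}$, so
$\rho^2(X;Y)=\frac37$, while $\rho_m^2(X;Y)=\frac12$. At
$\eps=\frac12$ the expression in parentheses in \eqref{eq:bisoweak}
equals $-\frac16$. The positive part therefore cannot be dropped.
\end{example}

\begin{thebibliography}{9}

\bibitem{AbbeBoix}
E.~Abbe and E.~Boix.
\newblock An information-percolation bound for spin synchronization on
general graphs.
\newblock {\em arXiv:1806.03227}, 2018.

\bibitem{AAL}
S.~Asoodeh, F.~Alajaji, and T.~Linder.
\newblock Privacy-aware {MMSE} estimation.
\newblock In {\em Proc.\ IEEE Int. Symp. Inf. Theory (ISIT)}, pages
1989--1993, 2016.
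\newblock Results are numbered as in arXiv:1601.07417.

\bibitem{ADAL}
S.~Asoodeh, M.~Diaz, F.~Alajaji, and T.~Linder.
\newblock Estimation efficiency under privacy constraints.
\newblock {\em arXiv:1707.02409}, 2017.

\bibitem{Renyi}
A.~R\'{e}nyi.
\newblock On measures of dependence.
\newblock {\em Acta Math. Acad. Sci. Hungar.}, 10(3):441--451, 1959.

\bibitem{Simecek}
P.~\v{S}ime\v{c}ek.
\newblock Conditional-independence structures of four binary variables.
\newblock {\em arXiv:2612.43101}.

\bibitem{Wang}
H.~Wang, L.~Vo, F.~P. Calmon, M.~M\'{e}dard, K.~R. Duffy, and M.~Varia.
\newblock Privacy with estimation guarantees.
\newblock {\em arXiv:1710.00447}, 2017.

\bibitem{Yamamoto}
H.~Yamamoto.
\newblock A source coding problem for sources with additional outputs
to keep secret from the receiver or wiretappers.
\newblock {\em IEEE Trans. Inf. Theory}, 29(6):918--923, 1983.

\end{thebibliography}

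\end{document}
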